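# Nonnegative Matrix Approximation for Two Divergences at Once: Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonnegative matrix approximation (NNMA) can be posed for any Bregman divergence, and the right divergence is seldom known in advance. We ask how large the inner dimension of one nonnegative factorization must be if it is to compete, under two divergences, with the best factorizations of inner dimension $K$. For the squared Frobenius norm and the KL-divergence the worst-case answer is $\exp(\Theta(\sqrt K))$. This holds however large a constant approximation factor is allowed, for entries in a fixed interval and a sufficiently small fixed additive error per entry, both chosen according to that factor. The same bound holds, for factors close enough to one, for any two smooth, non-proportional Bregman divergences that satisfy two growth conditions. The upper bound is attained by a single matrix that serves all smooth Bregman divergences, with additive error proportional to their curvature.

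**Keywords:** Nonnegative matrix factorization, Bregman divergence, simultaneous approximation, nonnegative rank, lower bounds.

## 1 Introduction

A low dimensional representation of data is only as useful as the measure of error under which it was fitted. In NNMA one approximates a nonnegative matrix $A$ by a product $BC$ of nonnegative factors with a small inner dimension $K$. Lee and Seung [2000] treated two measures of error, the squared Frobenius norm and the KL-divergence. Sra and Dhillon [2006] extended the problem to all separable Bregman divergences.

This generality leaves the user with a choice. Sra and Dhillon [2006, §5.2] suggest that the choice matters little when the fit is good, and they note that general advice is hard to give. The natural improvement of their framework would remove the choice. It would supply one factorization, perhaps with a somewhat larger inner dimension, that is nearly optimal for each divergence of interest.

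One might expect inner dimension $2K$ to be enough for two divergences, since it accommodates both optimal factorizations and all their mixtures. We show that the true cost is exponential in $\sqrt K$. At that cost, all divergences can be served together.

### 1.1 Main contributions

Errors are averaged over the entries, and generators have continuous, positive second derivatives. This report proves the following.

1. **A lower bound.** Take two non-proportional Bregman divergences satisfying the growth conditions of Definition 2. Being within a factor $\rho$ and a small constant additive error of both optima can require inner dimension $\exp(\Omega(\sqrt K))$, for every $\rho$ below an explicit threshold $\rho^*>1$ (Theorem 4). The entries lie in an interval that does not depend on $K$.

2. **Estimates of the threshold.** We have $\rho^*=\infty$ for any two of the Frobenius, KL and Itakura–Saito losses. If the ratio of the two curvatures is monotone and varies by a finite factor $\kappa>1$, then $\rho^*>\sqrt\kappa/4$, whereas inner dimension $K$ achieves the factor $\sqrt\kappa$ (Proposition 9).

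3. **A matching upper bound.** For entries in a fixed positive interval, inner dimension $\exp(O(\sqrt K))$ suffices for all divergences together. The factor is one, and the additive error is any fixed multiple of the maximum curvature on the interval (Theorem 7).

4. **Limits of the formulation.** For $\beta$-divergences, our hard matrices need only polynomial rank once signed factors are allowed. For the Frobenius and KL losses, no bound in terms of $K$ exists without the additive error, or when the arguments of the divergences are reversed (Section 5).

### 1.2 Summary of the remainder

Section 2 defines the problem. Section 3 proves the lower bound in §3.1 and the upper bound in §3.2. Section 4 applies them to particular pairs of divergences, and Section 5 treats three variants of the problem. Section 6 reviews related work and the origins of our techniques.

## 2 Problem formulation

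We write $\operatorname{rank}_+(X)$ for the least inner dimension of a factorization $X=BC$ with $B,C\ge0$. Functions of matrices act entrywise. Unless other randomness is specified, $\mathbb E$ denotes the average over a uniformly random entry.

### 2.1 Bregman divergences

A *generator* is a function $\varphi\in C^2(0,\infty)$ with $\varphi''>0$. Put $\psi=\varphi'$ and $\zeta=\varphi''$. For $a>0$,

$$D_\varphi(a;z)=\varphi(a)-\varphi(z)-\psi(z)(a-z)=\int_a^z(v-a)\,\zeta(v)\,dv. \tag{2.1}$$

At $z=0$ we take the limit, which may be infinite. The divergence grows as $z$ moves away from $a$ in either direction.

The $\beta$-divergence has $\zeta(z)=z^{\beta-2}$. The values $\beta=2,1,0$ give the Frobenius, KL and Itakura–Saito losses.

### 2.2 The problem

For a positive matrix $A$, let

$$\operatorname{opt}_\varphi(A,K)=\inf\{\mathbb E\,D_\varphi(A;Z):\ \operatorname{rank}_+(Z)\le K\}.$$

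This is Problem (P2) of Sra and Dhillon [2006], without penalties and normalized by the number of entries.

**Definition 1 (Competitive approximant).** A matrix $X\ge0$ is *$(\rho,\varepsilon)$-competitive for $\varphi$ at dimension $K$* if

$$\mathbb E\,D_\varphi(A;X)\le\rho\operatorname{opt}_\varphi(A,K)+\varepsilon.$$

We seek the least $\operatorname{rank}_+(X)$ among matrices that are competitive for two generators $\varphi_1,\varphi_2$. We abbreviate the associated quantities by $D_i$, $\zeta_i$ and $\operatorname{opt}_i$.

**Definition 2 (Admissible pair).** The pair $\varphi_1,\varphi_2$ is *admissible* if

- (G1) $\zeta_i(z)\le e^{O(z)}$ as $z\to\infty$, for both $i$;
- (G2) $\liminf_{z\to\infty}z\,\zeta_i(z)>0$, for at least one $i$.

Thus neither loss grows faster than exponentially in the approximant, and one of them grows at least linearly.

For $u,\alpha,\lambda>0$, define

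$$o_i=\sum_{j\ge1}\frac{\lambda^j}{j!}\,\frac{\zeta_i(u+\alpha j)}{\zeta_i(u)},\qquad
\Gamma(u,\alpha,\lambda)=1+\left(\frac{\sqrt{o_1}-\sqrt{o_2}}{1+\sqrt{o_1o_2}}\right)^2. \tag{2.2}$$

The series converge by (G1). The *threshold* of the pair is $\rho^*=\sup_{u,\alpha,\lambda}\Gamma(u,\alpha,\lambda)$. We estimate it in Section 4.

## 3 Bounds on the inner dimension

### 3.1 A lower bound for two divergences

We first prove an inequality that constrains every matrix of moderate nonnegative rank. We then choose data that violate it. An approximant must incur error somewhere in order to obey the inequality, and the two divergences disagree about where.

#### 3.1.1 Agreement counts

Let $q,q'\ge3$. Index both rows and columns by words in $[q]^n\times[q']^n$. For a row $x$ and a column $y$, let $s(x,y)$ count the positions in the first half where they agree, and let $t(x,y)$ count those in the second half.

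The matrices $s$ and $t$ are sums of $nq$ and $nq'$ nonnegative rank-one matrices respectively, one for each position and letter. We call the set of entries with $s=j$ and $t=b$ the *level* $(j,b)$, and write $\mathbb E_{j,b}$ for the average over it.

**Lemma 3 (Approximate supermodularity).** *Let $\operatorname{rank}_+(X)\le L$, $0\le j<n$ and $T>0$. Put $m_{j,b}=\mathbb E_{j,b}X$ and $\tau_{j,b}=\mathbb E_{j,b}(X-T)_+$. Then*

$$m_{j+1,0}+m_{j,1}\le m_{j,0}+m_{j+1,1}+8T\sqrt{\frac{2\log(2L)}{n-j}}+4(\tau_{j+1,0}+\tau_{j,1}). \tag{3.1}$$

*Proof.* Write $X(x,y)=\sum_{k=1}^Lf_k(x)g_k(y)$ with $f_k,g_k\ge0$.

STEP I (A coupling of the levels). For each position, independently choose a uniformly random ordered triple of distinct letters. Call them the row letter, the column letter and the common letter.

For a set $U$ of positions, let $x(U)$ use the common letter on $U$ and the row letter elsewhere. Let $y(V)$ use the common letter on $V$ and the column letter elsewhere. For fixed $U,V$, the pair $(x(U),y(V))$ is uniform among the pairs that agree exactly on $U\cap V$.

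Independently of the letters, choose uniformly at random:

- a $j$-element subset $H$ of the first half;
- a position $p$ in the first half outside $H$, and a position $p'$ in the second half;
- for every position, an *owner* (row or column) and a bit.

Denote the vector of bits by $\xi$. Let $U_0$ consist of $H$ together with those row-owned positions outside $\{p,p'\}$ whose bit is 1. Define $V_0$ in the same way from the column-owned positions.

Given everything except $\xi$, the sets $U_0$ and $V_0$ are independent. Hence, for $S,S'\subseteq\{p,p'\}$,

$$z_k(S,S'):=\mathbb E_\xi\big[f_k(x(U_0\cup S))\,g_k(y(V_0\cup S'))\big]=F_k(S)\,G_k(S')$$

for some $F_k,G_k\ge0$. The agreement set here is $H\cup(S\cap S')$. So the expectation of $\sum_kz_k(S,S')$ is the mean of $X$ on the corresponding level.

STEP II (One rank-one term). Drop the index $k$, and abbreviate the sets $\{p\},\{p'\},\{p,p'\}$ by $p,p',pp'$. Let $P=z(p,p)$ and $P'=z(p',p')$. The product form gives

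$$\min(P,P')\le\sqrt{PP'}=\sqrt{z(p,p')\,z(p',p)}\le\tfrac12\big(z(p,p')+z(p',p)\big). \tag{3.2}$$

Any nonnegative numbers satisfy $FG\le F'G'+|F-F'|\,G+F\,|G-G'|$. Therefore

$$\max(P,P')\le z(pp',pp')+\Delta+\Delta', \tag{3.3}$$

where

$$\Delta=|z(pp',p)-z(p,p)|+|z(p,pp')-z(p,p)|$$

and $\Delta'$ is obtained by exchanging $p$ and $p'$. Add (3.2) and (3.3), sum over $k$ and take expectations. The result is

$$m_{j+1,0}+m_{j,1}\le m_{j,0}+m_{j+1,1}+\mathbb E\sum_k(\Delta_k+\Delta'_k). \tag{3.4}$$

STEP III (The error terms). Add $p$ to both $U_0$ and $V_0$, and add $p'$ to its owner's set if its bit is 1. Let $h_k(\xi)$ be the value of $f_kg_k$ at the resulting pair of words. This pair is uniform on level $(j+1,0)$. It does not depend on which position was selected as $p'$, because $p'$ is now treated like every other position in the second half.

Put $\chi_{p'}=2\xi_{p'}-1$. According to the owner of $p'$, the quantity $2\,\mathbb E_\xi[h_k\chi_{p'}]$ equals the first or the second difference in $\Delta_k$. Since $\Delta_k$ does not depend on that owner,

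$$\mathbb E\,\Delta_k=4\,\mathbb E\,\big|\mathbb E_\xi[h_k\chi_{p'}]\big|.$$

Fix everything except $p'$ and $\xi$. Let $\sigma_{kp'}\in\{\pm1\}$ be the sign of $\mathbb E_\xi[h_k\chi_{p'}]$, and put $Y_k=\frac1n\sum_{p'}\sigma_{kp'}\chi_{p'}$. Each $Y_k$ is an average of $n$ independent signs. So $|Y_k|\le1$, and the standard subgaussian maximal inequality gives $\mathbb E_\xi\max_k|Y_k|\le\sqrt{2\log(2L)/n}$. Using $h_k\ge0$, we obtain

$$\begin{aligned}
\sum_k\mathbb E_{p'}\big|\mathbb E_\xi[h_k\chi_{p'}]\big|
&=\mathbb E_\xi\sum_kh_kY_k
\le\mathbb E_\xi\Big[\Big(\sum_kh_k\Big)\max_k|Y_k|\Big]\\
&\le T\sqrt{2\log(2L)/n}+\mathbb E_\xi\Big(\sum_kh_k-T\Big)_+.
\end{aligned}$$

Thus $\mathbb E\sum_k\Delta_k\le4T\sqrt{2\log(2L)/n}+4\tau_{j+1,0}$. The same argument bounds $\mathbb E\sum_k\Delta_k'$, now on level $(j,1)$ and with the $n-j$ choices of $p$. Substituting both bounds in (3.4) proves (3.1). □

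#### 3.1.2 The hard matrices

Lemma 3 says that the effect of raising $t$ from 0 to 1 cannot decrease appreciably as $s$ grows. In the data below, this effect is present at $s=0$ and absent afterwards.

**Theorem 4 (Lower bound).** *Let $\varphi_1,\varphi_2$ be admissible and let $1\le\rho<\rho^*$. There are a compact interval $I\subset(0,\infty)$ and constants $\varepsilon,c>0$ with the following property. For every sufficiently large $K$ there is a matrix $A$ with entries in $I$ such that any $X$ that is $(\rho,\varepsilon)$-competitive for both generators at dimension $K$ satisfies*

$$\operatorname{rank}_+(X)\ge e^{c\sqrt K}.$$

*Proof.* Fix $u,\alpha,\lambda$ with $\Gamma=\Gamma(u,\alpha,\lambda)>\rho$. Then fix $\mu>0$ so small that

$$\rho\,e^\mu(1+\mu)^2<\Gamma. \tag{3.5}$$

Use the words of §3.1.1 with $q=\lceil n/\lambda\rceil$ and $q'=\lceil n/\mu\rceil$. The counts $s$ and $t$ are independent binomial variables. The probability of level $(j,b)$ is at most $\lambda^j\mu^b/(j!\,b!)$, and it tends to $e^{-\lambda-\mu}\lambda^j\mu^b/(j!\,b!)$ as $n\to\infty$.

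For small $\delta>0$, define

$$A=\min\big\{u+\alpha s+\delta\,t\,\mathbf 1[s=0],\ 1/\delta\big\},\qquad K_n=1+nq+nq'=\Theta(n^2). \tag{3.6}$$

We claim that, for some small $\delta$ and all $n\ge1/\delta$, no matrix of nonnegative rank at most $\frac12e^{\delta^3n}$ is $(\rho,\delta^3)$-competitive for both generators at dimension $K_n$.

The claim proves the theorem with $I=[u,1/\delta]$ and $\varepsilon=\delta^3$. Indeed, one takes the largest $n$ with $K_n\le K$ and uses the fact that $\operatorname{opt}_i(A,K)$ is nonincreasing in $K$.

Suppose the claim is false. Then there is a sequence of counterexamples $(\delta,n,X)$ with $\delta\to0$ and $n\to\infty$. All limits below are taken along this sequence.

STEP I (The separate optima). For $0\le\theta\le1$, the matrix $Z_\theta=u+\alpha s+\delta\theta t$ has nonnegative rank at most $K_n$. On a fixed level $(j,b)$,

$$\delta^{-2}D_i(A;Z_\theta)\to\tfrac12\,\zeta_i(u+\alpha j)\,b^2\,(\mathbf 1[j=0]-\theta)^2.$$

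To sum over the levels, put $h=u+\alpha j+b$. Both $A$ and $Z_\theta$ lie in $[u,h]$ on this level. They differ by at most $\delta b$ if $h\le1/\delta$, and by at most $h\le\delta h^2$ otherwise. By (G1), $\delta^{-2}D_i(A;Z_\theta)\le e^{O(1+j+b)}$ uniformly along the sequence. Dominated convergence now gives

$$\delta^{-2}\,\mathbb E D_i(A;Z_\theta)\to\tfrac12e^{-\lambda}\zeta_i(u)\,\mu(1+\mu)\big[(1-\theta)^2+o_i\theta^2\big].$$

Choose $\theta=\theta_i:=1/(1+o_i)$. Since $X$ is competitive,

$$\limsup\ \delta^{-2}\,\mathbb E D_i(A;X)\le\tfrac\rho2\,e^{-\lambda}\zeta_i(u)\,\mu(1+\mu)\,\frac{o_i}{1+o_i}. \tag{3.7}$$

STEP II (The level means of $X$). Fix $j\ge0$ and $b\in\{0,1\}$. The probability of level $(j,b)$ stays bounded away from zero, so $\mathbb E_{j,b}D_i(A;X)=O(\delta^2)$ for both $i$. On this level $A$ eventually equals $a=u+\alpha j+\delta b\,\mathbf 1[j=0]$.

Fix $0<\eta<\min(u,1)$. For the generator satisfying (G2), formula (2.1) gives a constant $c_\eta>0$, independent of $\delta$, such that $D_i(a;z)\ge c_\eta|z-a|$ whenever $z\ge0$ and $|z-a|>\eta$. For bounded $z$ this follows from the positivity of $\zeta_i$. For large $z$ it follows because the integrand in (2.1) is eventually bounded below by a positive constant. Consequently,

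$$\mathbb E_{j,b}\big[|X-a|\,\mathbf 1[|X-a|>\eta]\big]=O(\delta^2). \tag{3.8}$$

For both generators, (2.1) and the Cauchy–Schwarz inequality give

$$\mathbb E_{j,b}D_i(A;X)\ge\tfrac12\Big(\min_{|v-a|\le\eta}\zeta_i(v)\Big)\Big(\mathbb E_{j,b}\big[(X-a)\,\mathbf 1[|X-a|\le\eta]\big]\Big)^2.$$

Together with (3.8), this shows that $\delta^{-1}\mathbb E_{j,b}(X-A)$ is bounded. Pass to a diagonal subsequence on which it converges to a limit $e_{j,b}$ for every $j\ge0$ and $b\in\{0,1\}$. Taking the limit and then letting $\eta\to0$, we obtain

$$\liminf\ \delta^{-2}\,\mathbb E_{j,b}D_i(A;X)\ge\tfrac12\,\zeta_i(u+\alpha j)\,e_{j,b}^2. \tag{3.9}$$

STEP III (The rank constraint). In the notation of Lemma 3, define

$$d_j=\lim\frac{m_{j,1}-m_{j,0}}\delta=\mathbf 1[j=0]+e_{j,1}-e_{j,0}.$$

For fixed $j$, apply that lemma with $T=u+\alpha(j+1)+2$. Both $\tau$ terms are $O(\delta^2)$ by (3.8). The square-root term is $O(\delta^{3/2})$ because $\log(2L)\le\delta^3n$. Dividing (3.1) by $\delta$ therefore gives $d_j\le d_{j+1}$.

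Let $\theta$ be the point of $[0,1]$ nearest to $d_0$. Then $(d_0-1)^2\ge(1-\theta)^2$, and $d_j^2\ge\theta^2$ for all $j\ge1$. By the Cauchy–Schwarz inequality,

$$e_{j,0}^2+\mu\,e_{j,1}^2\ge\frac\mu{1+\mu}(e_{j,1}-e_{j,0})^2=\frac\mu{1+\mu}\big(d_j-\mathbf 1[j=0]\big)^2.$$

Summing (3.9) over the levels with Fatou's lemma yields

$$\liminf\ \delta^{-2}\,\mathbb E D_i(A;X)\ge\tfrac12e^{-\lambda}\zeta_i(u)\,\frac{\mu e^{-\mu}}{1+\mu}\big[(1-\theta)^2+o_i\theta^2\big]. \tag{3.10}$$

The same $\theta$ appears here for both generators.

STEP IV (No $\theta$ suits both). Combining (3.5), (3.7) and (3.10), we find that for $i=1,2$,

$$1+\frac{(1+o_i)^2}{o_i}(\theta-\theta_i)^2=\frac{1+o_i}{o_i}\big[(1-\theta)^2+o_i\theta^2\big]<\Gamma.$$

The triangle inequality gives

$$|\theta_1-\theta_2|<\sqrt{\Gamma-1}\left(\frac{\sqrt{o_1}}{1+o_1}+\frac{\sqrt{o_2}}{1+o_2}\right).$$

After multiplication by $(1+o_1)(1+o_2)$, this reads

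$$|o_1-o_2|<\sqrt{\Gamma-1}\,\big(\sqrt{o_1}+\sqrt{o_2}\big)\big(1+\sqrt{o_1o_2}\big).$$

By (2.2) the two sides are equal. This contradiction proves the claim. □

#### 3.1.3 Remarks and observations

1. Theorem 4 concerns the existence of a factorization, so it applies to every algorithm. It also applies to multi-factor approximations $B_1B_2\cdots B_R$ with nonnegative factors, in which every inner dimension must then be at least $e^{c\sqrt K}$.

2. The hard matrices have $\exp(O(\sqrt K\log K))$ rows and columns. The interval $I$ and the constants $\varepsilon,c$ depend only on the generators and on $\rho$.

### 3.2 An upper bound for all divergences

A *rectangle* is the product of a set of rows and a set of columns. A nonnegative matrix that is constant on each cell of a partition into $L$ rectangles has nonnegative rank at most $L$. We construct an approximant of this form.

#### 3.2.1 Partitions from protocols

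Suppose Alice holds a row $x$ and Bob holds a column $y$. Once their shared random coins are fixed, a protocol that exchanges $\ell$ bits partitions the entries into at most $2^\ell$ rectangles, according to the transcript.

We use one result from communication complexity [Brody et al., 2014]. With shared coins, players holding sets of size at most $m$ can both learn their intersection using $O(m)$ expected bits, with failure probability $1/\operatorname{poly}(m)$. By truncating the protocol, and enlarging $m$ if necessary, they can do so with $O_\eta(m)$ bits in the worst case and failure probability at most $\eta$.

**Lemma 5 (Dominance).** *Let $x$ and $y$ be independent random elements of finite sets, and let $v(x),w(y)\in[0,\infty]^K$. For each $0<\eta<1$, a protocol with shared coins and $O_\eta(\sqrt K)$ bits decides whether $v(x)\le w(y)$ coordinatewise, with error probability at most $\eta$ over the inputs and coins.*

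*Proof.* It suffices to achieve error $O(\eta)$. Call $x,y$ *compatible* if $v(x)\le w(y)$. Using the shared coins, sample $R=\lceil\sqrt K\rceil$ independent copies $x_r$ of $x$ and $R$ independent copies $y_r$ of $y$. Bob announces which $x_r$ are compatible with $y$, and Alice announces which $y_r$ are compatible with $x$. They then form, respectively,

$$\begin{aligned}
S&=\{k:\ v_k(x)>v_k(x_r)\text{ for every }x_r\text{ compatible with }y\},\\
S'&=\{k:\ w_k(y)<w_k(y_r)\text{ for every }y_r\text{ compatible with }x\}.
\end{aligned}$$

Every coordinate with $v_k(x)>w_k(y)$ belongs to $S\cap S'$.

Given $y$, the variables $x,x_1,\dots,x_R$ are exchangeable. At most one of those compatible with $y$ is their strict maximum in coordinate $k$. Hence

$$\Pr[x,y\text{ compatible and }k\in S]\le\frac1{R+1},$$

and the same holds for $S'$. The players answer "no" if either set has more than $m=\lceil\sqrt K/\eta\rceil$ elements. By Markov's inequality this adds at most $2\eta$ to the error.

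We first finish the protocol with an extra logarithmic factor. For an independent copy $y'$ of $y$, put

$$\pi_k=\Pr_{y'}[w_k(y')<v_k(x)],\qquad Q_k=\Pr_{y'}[w_k(y')\le w_k(y)].$$

Almost surely, $v_k(x)>w_k(y)$ exactly when $Q_k\le\pi_k$. Let $\pi_k'$ be $\pi_k$ rounded up to a multiple of $\eta/K$. Alice sends $(k,\pi_k')$ for every $k\in S$, and Bob answers "no" exactly when $Q_k\le\pi_k'$ for one of them.

For fixed $x$ we have $\Pr_y[Q_k\le\pi'_k]\le\pi'_k$ and $\Pr_y[Q_k\le\pi_k]=\pi_k$. So rounding adds at most $\eta$ to the error over all $K$ coordinates. This preliminary protocol uses $O_\eta(\sqrt K\log(2K))$ bits.

To remove the logarithm, the players instead compute $S\cap S'$ with $O_\eta(m)$ bits. Each player lists their own coordinates on the computed set in increasing order of index, truncating or padding with zeros to length $m$. Conditional on the coins and the transcript, the inputs are still independent, and each list is a function of one input. The players run the preliminary protocol on these lists, with fresh coins and the conditional distributions. It costs $O_\eta(\sqrt m\log(2m))=O_\eta(\sqrt K)$ bits. □

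**Lemma 6 (Step approximation).** *If $\operatorname{rank}_+(Z)\le K$ and $\eta>0$, there are a partition into $\exp(O_\eta(\sqrt K))$ rectangles and a $[0,1]$-valued matrix $Z'$, constant on each of them, such that $\mathbb E|\min(Z,1)-Z'|\le\eta$.*

*Proof.* Write $Z(x,y)=\sum_kb_k(x)c_k(y)$ with nonnegative terms. Draw shared independent exponential variables $E_k$ of mean one. Put $v_k(x)=b_k(x)$ and $w_k(y)=E_k/c_k(y)$, with $w_k(y)=\infty$ when $c_k(y)=0$. For each entry,

$$\Pr[v(x)\le w(y)]=e^{-Z(x,y)}.$$

Repeat this $J$ times, each time applying Lemma 5 with error $\eta'$. The average $\hat P$ of the answers satisfies $\mathbb E|\hat P-e^{-Z}|\le\eta'+J^{-1/2}$, where the expectation includes the coins.

The function $P\mapsto\min(-\log P,1)$ is $e$-Lipschitz on $[0,1]$. Let $Z'$ be its value at $\hat P$, and choose $\eta',J$ with $e(\eta'+J^{-1/2})\le\eta$. Finally, fix the coins so that the error is at most its expectation. □

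#### 3.2.2 Block averages

**Theorem 7 (Upper bound).** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For every $K\ge1$ and every matrix $A$ with entries in $I=[a_0,a_1]\subset(0,\infty)$, there is a matrix $X$ with $\operatorname{rank}_+(X)\le\exp(C_\varepsilon\sqrt K)$ such that, for all generators $\varphi$,*

$$\mathbb E D_\varphi(A;X)\le\operatorname{opt}_\varphi(A,K)+\varepsilon\,a_1^2\max_I\zeta. \tag{3.11}$$

*Proof.* By rescaling, assume $a_1=1$. Start with the trivial partition. At each stage, let $X$ be obtained by averaging $A$ over each rectangle of the current partition.

Suppose (3.11) fails for some $\varphi$, normalized so that $\max_I\zeta=1$. Then some $Z$ with $\operatorname{rank}_+(Z)\le K$ satisfies $\mathbb E D_\varphi(A;X)>\mathbb E D_\varphi(A;Z)+\varepsilon$. Let $\bar Z$ be $Z$ clipped to $I$. Clipping does not increase the loss. We have

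$$D_\varphi(A;X)-D_\varphi(A;\bar Z)=(A-X)\big(\psi(\bar Z)-\psi(X)\big)-D_\varphi(X;\bar Z).$$

The residual $A-X$ is orthogonal to every matrix that is constant on the current rectangles. Hence

$$\mathbb E[(A-X)W]>\varepsilon,\qquad\text{where } W=\psi(\bar Z)-\psi(a_0).$$

The matrix $W$ is a 1-Lipschitz, $[0,1]$-valued function of $\min(Z,1)$. Apply Lemma 6 inside every current rectangle. This gives a refinement and a $[0,1]$-valued matrix $W'$, constant on its cells, with $\mathbb E|W-W'|\le\varepsilon/2$.

If $X'$ is the average of $A$ over the new cells, then

$$\mathbb E[(X'-X)W']=\mathbb E[(A-X)W']>\varepsilon/2.$$

It follows that $\mathbb E X'^2-\mathbb E X^2=\mathbb E(X'-X)^2>\varepsilon^2/4$. Since $\mathbb E X^2\le1$ at every stage, the process stops after at most $4/\varepsilon^2$ refinements. Each one multiplies the number of rectangles by at most $\exp(O_\varepsilon(\sqrt K))$. □

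For a fixed pair of generators, let $L(K;\rho,\varepsilon,I)$ be the least $L$ such that every matrix with entries in $I$ has an approximant of nonnegative rank at most $L$ that is $(\rho,\varepsilon)$-competitive for both at dimension $K$. Theorems 4 and 7 together determine its growth.

**Corollary 8 (Order of growth).** *For an admissible pair and $1\le\rho<\rho^*$, there are a compact interval $I\subset(0,\infty)$ and $\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$,*

$$\log L(K;\rho,\varepsilon,I)=\Theta(\sqrt K)\qquad(K\to\infty).$$

## 4 Examples of pairs of divergences

It remains to estimate the threshold. Put $r=\zeta_2/\zeta_1$ and $\kappa=\sup r/\inf r\in[1,\infty]$, with both extrema taken over $(0,\infty)$. The two divergences are proportional exactly when $\kappa=1$.

**Proposition 9 (The threshold).** *Let the pair be admissible.*

1. *If $\kappa>1$, then $\rho^*>1$.*
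2. *If $r$ is monotone, then $\rho^*\ge(1+\sqrt\kappa)^2/(4\sqrt\kappa)$, which is read as $\infty$ when $\kappa=\infty$.*
3. *If $\kappa<\infty$, then $L(K;\sqrt\kappa,\varepsilon,I)\le K$ for every $\varepsilon>0$ and every $I$.*

*Proof.* (1) Choose $u,\alpha$ with $r(u+\alpha)\ne r(u)$. Since $o_i=\lambda\,\zeta_i(u+\alpha)/\zeta_i(u)+O(\lambda^2)$, we have $o_1\ne o_2$ for small $\lambda$. Then $\Gamma>1$.

(2) We may assume that $\kappa>1$ and that $r$ is nondecreasing. Given $1<\kappa'<\kappa$, choose $u,\alpha$ with $r(u+\alpha)\ge\kappa'r(u)$. Then $o_2\ge\kappa'o_1$ for every $\lambda$. The product $o_1o_2$ increases continuously from 0 to $\infty$ with $\lambda$, so we can arrange $o_1o_2=1$. In that case $o_2\ge\sqrt{\kappa'}$, and

$$\Gamma=\frac{2+o_2+1/o_2}4\ge\frac{(1+\sqrt{\kappa'})^2}{4\sqrt{\kappa'}}.$$

Now let $\kappa'\to\kappa$.

(3) Let $\varphi_0$ have second derivative $\sqrt{\zeta_1\zeta_2}$. By (2.1), there are constants $c_i>0$ with $c_iD_i\le D_{\varphi_0}\le\sqrt\kappa\,c_iD_i$. A sufficiently accurate minimizer for $\varphi_0$ at dimension $K$ is therefore $(\sqrt\kappa,\varepsilon)$-competitive for both generators. □

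For monotone $r$ and finite $\kappa$, parts (2) and (3) locate the transition within a factor of four. Raising the inner dimension from $K$ to $\exp(o(\sqrt K))$ cannot bring the guaranteed factor below $\sqrt\kappa/4$ when the additive error is small enough.

Table 1 lists some consequences. Every pair in it is admissible and has monotone $r$.

| $\varphi_1$ | $\varphi_2$ | Factors $\rho\ge1$ covered by Corollary 8 |
|---|---|---|
| $\frac12z^2$ | $z\log z$ | all |
| $\frac12z^2$ or $z\log z$ | $-\log z$ | all |
| $\beta_1$-divergence | $\beta_2$-divergence, with $\beta_2>\beta_1$ and $\beta_2\ge1$ | all |
| $\frac12z^2$ or $z\log z$ | $e^z$ | all |
| $\frac12z^2$ | $\frac12z^2+(\kappa-1)(1+z)\log(1+z)$, with $\kappa>1$ | $\rho<(1+\sqrt\kappa)^2/(4\sqrt\kappa)$ |

Table 1: Pairs for which the required inner dimension is $\exp(\Theta(\sqrt K))$. The first row is the pair of Lee and Seung [2000].

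## 5 Variants of the problem

### 5.1 Signed factors

For $\beta$-divergences, the difficulty of the matrices (3.6) comes from the nonnegativity of the factors.

**Proposition 10.** *Fix two $\beta$-divergences, the parameters $u,\alpha,\lambda,\mu,\delta$ of (3.6), and $\varepsilon>0$. For every $n$, the matrix (3.6) has an entrywise positive approximant of ordinary rank $K_n^{O(1)}$ whose two average losses are at most $\varepsilon$.*

*Proof.* Write $A=a(s,t)$, where $a\ge u$ is bounded and independent of $n$. The level probabilities are bounded by the finite measure $\omega(j,b)=\lambda^j\mu^b/(j!\,b!)$. This measure has exponential moments, so polynomials are dense in $L^p(\omega)$ for every finite $p\ge1$.

Put $p=\max(2,\beta_1,\beta_2)$. For $a\in[u,1/\delta]$ and $z\ge u/2$, both losses are $O(|z-a|^2+|z-a|^p)$. Choose a polynomial $P$ sufficiently close to $\sqrt{a-u/2}$ in $L^{2p}(\omega)$. Then $X=u/2+P(s,t)^2$ has both average losses at most $\varepsilon$ for every $n$. Its rank is at most $K_n^{2\deg P}$. □

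### 5.2 Purely relative error

The additive term in Theorem 7 cannot be exchanged for a constant factor.

**Proposition 11.** *For all $\rho\ge1$ and $L$, there is a matrix with entries in $\{1,2\}$ for which every approximant that is $(\rho,0)$-competitive at dimension 2, for both the Frobenius and KL losses, has ordinary rank greater than $L$.*

*Proof.* Fix an integer $w\ge1+56\rho$. For $i,j\in[n]$, take a class of $w^{3(n-i)}$ rows and a class of $w^{3j}$ columns. Up to a common normalization, block $(i,j)$ has weight $w^{3(j-i)}$. Let $A=2$ on the diagonal blocks and $A=1$ elsewhere.

The all-ones matrix has weighted squared error $n$. The matrix $1+w^{2(i-j)}$ has nonnegative rank at most 2 and is exact on the diagonal blocks. Since $\mathrm{KL}(1;1+z)\le\min(z,z^2)$ for $z\ge0$, its weighted KL loss is at most

$$\sum_{i\ne j}w^{-|i-j|}\le\frac{2n}{w-1}.$$

Let $X$ be competitive, and let $\bar x_{ij}$ be its block averages. Averaging does not increase the rank, and by convexity it increases neither loss. The weighted KL loss is therefore at most $n/28$. As $\mathrm{KL}(2;3/2)>1/14$, at least $n/2$ indices satisfy $\bar x_{ii}>3/2$.

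Put $Y_{ij}=w^{3(j-i)/2}(\bar x_{ij}-1)$. The Frobenius guarantee gives $\|Y-\mathrm{Id}\|_F^2\le\rho n$, and hence $\|Y\|_F^2\le(1+\sqrt\rho)^2n$. The principal submatrix $M$ on the indices just found has trace at least $n/4$. From $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$ we conclude that

$$\operatorname{rank}(X)\ge\operatorname{rank}(Y)-1\ge\frac n{16(1+\sqrt\rho)^2}-1.$$

This exceeds $L$ for large $n$. □

### 5.3 Reversed arguments

Problem (P1) of Sra and Dhillon [2006] minimizes $D_\varphi(BC;A)$. Theorem 7 has no analogue for it.

**Proposition 12.** *There are $\varepsilon,c>0$ and arbitrarily large $N\times N$ matrices $A$ with entries in $\{1,2\}$ such that the following holds. If $X\ge0$ is within $\varepsilon$ of the optimum at dimension 1 for both $\mathbb E\frac12(X-A)^2$ and $\mathbb E\,\mathrm{KL}(X;A)$, then $\operatorname{rank}(X)\ge cN$.*

*Proof.* Let $A=(3+H)/2$ for a Hadamard matrix $H$. Put $L=\operatorname{rank}(X)$, $Y=X-3/2$ and $\sigma=(\mathbb E Y^2)^{1/2}$. Compare $X$ with the constant matrix $3/2$. Since $H$ has spectral norm $\sqrt N$ and $Y$ has rank at most $L+1$,

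$$\sigma^2-2\varepsilon\le\mathbb E[HY]\le\sigma\sqrt{(L+1)/N},$$

where the product $HY$ is entrywise. Thus $\sigma$ is small when $\varepsilon$ and $(L+1)/N$ are small.

Convexity in the first argument gives $\mathbb E\,\mathrm{KL}(X;A)\ge\mathbb E\,\mathrm{KL}(3/2;A)-\sigma$. However, the unique best constant for this loss is the geometric mean $\sqrt2$. It improves on $3/2$ by an absolute constant $\gamma>0$. This is a contradiction once $\sigma+\varepsilon<\gamma$. □

## 6 Brief Literature Review

### 6.1 Several objectives

The closest formulation is the distributionally robust NMF of Gillis et al. [2019]. They minimize the largest of several $\beta$-divergences, each normalized by the error attained for it alone, and they give algorithms and experiments at a fixed inner dimension. Theorem 4 shows that for the Frobenius and KL losses, with each normalized by its optimum at dimension $K$, this objective can be arbitrarily large even at inner dimension $\exp(o(\sqrt K))$. We know of no earlier superpolynomial lower bound for this problem.

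Comparing Bregman divergences through their curvatures, as in Proposition 9(3), is a standard device; see Jegelka et al. [2008]. The constant in Proposition 9(2) is the Kantorovich constant for the ratio $\sqrt\kappa$, familiar from the efficiency of least squares [Bloomfield and Watson, 1975].

In learning theory, a predictor that competes under many losses is called an *omnipredictor* [Gopalan et al., 2022]. Gibbs and Tibshirani [2025] study the number of samples required for proper losses, and Bateni et al. [2026] study the number of linear scores required. The proof of Theorem 7 follows the route from calibration to omniprediction of Gopalan et al., using the refinement argument of Frieze and Kannan [1999].

### 6.2 Nonnegative rank and communication

The scale $\sqrt K$ comes from set disjointness under product distributions. Babai et al. [1986] proved the lower bound for that problem. Bottesch et al. [2015] removed a logarithm from the upper bound, and Hunter et al. [2026] give a more recent treatment. Lemma 5 adapts the sampling idea of Babai et al. and Bottesch et al. to real vectors.

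In Lemma 3, conditioning on owners and exchanging rows and columns as in (3.2) are techniques from the disjointness bounds of Razborov [1992] and Bar-Yossef et al. [2004]. Braverman and Moitra [2013] applied related methods to nonnegative rank. The form of (3.1) is suggested by the theorem of Göös et al. [2016] that rectangles behave like nonnegative juntas, although our proof does not use it.

The usual disjointness inequality says that level means are nearly monotone. Monotonicity constraints alone create no conflict between divergences, because isotonic regression has the same solution for all of them [Barlow and Brunk, 1972]. This is why the proof of Theorem 4 uses the mixed second difference in (3.1).

## References

L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. In *FOCS*, 1986.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68, 2004.

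R. E. Barlow and H. D. Brunk. The isotonic regression problem and its dual. *Journal of the American Statistical Association*, 67, 1972.

M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam. Omniprediction with the minimum number of linear scores. arXiv:2611.30625, 2026.

P. Bloomfield and G. S. Watson. The inefficiency of least squares. *Biometrika*, 62, 1975.

R. Bottesch, D. Gavinsky, and H. Klauck. Correlation in hard distributions in communication complexity. arXiv:1508.05189, 2015.

M. Braverman and A. Moitra. An information complexity approach to extended formulations. In *STOC*, 2013.

J. Brody, A. Chakrabarti, R. Kondapally, D. P. Woodruff, and G. Yaroslavtsev. Beyond set disjointness: the communication complexity of finding the intersection. In *PODC*, 2014.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

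I. Gibbs and R. J. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769, 2025.

N. Gillis, L. T. K. Hien, V. Leplat, and V. Y. F. Tan. Distributionally robust and multi-objective nonnegative matrix factorization. arXiv:1901.10757, 2019.

M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45, 2016.

P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. In *ITCS*, 2022.

Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon. Communication complexity of disjointness under product distributions. arXiv:2603.19490, 2026.

S. Jegelka, S. Sra, and A. Banerjee. Approximation algorithms for Bregman co-clustering and tensor clustering. arXiv:0812.0389, 2008.

D. D. Lee and H. S. Seung. Algorithms for non-negative matrix factorization. In *NIPS*, 2000.

A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106, 1992.

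S. Sra and I. S. Dhillon. Nonnegative matrix approximation: algorithms and applications. Technical Report TR-06-27, University of Texas at Austin, 2006.
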